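\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Zn}{Z_{\rm node}}
\newcommand{\Ze}{Z_{\rm edge}}
\DeclareMathOperator{\tr}{tr}

\title{The free energy limit of the regular sparse SYK model\\ up to inverse temperatures of order $d^{1/6}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regular sparse Sachdev--Ye--Kitaev (SYK) model keeps only the $q$-body terms that belong to a random $d$-regular hypergraph. We compute its free energy limit for fixed even $q$, fixed $d\ge2$ and couplings $\pm d^{-1/2}$, at all inverse temperatures $0<\beta\le c(q)d^{1/6}$. The limit is given by the unique solution of a cavity equation, and it holds simultaneously for all choices of the signs.

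The earlier rigorous computations, by Gamarnik, Pernice, Schmidhuber and Zlokapa at high temperature and by He at every temperature, concern the dense model. We recover the dense limit as $d\to\infty$ and find the $1/d$ correction. For $q\ge4$ and large $d$, our range includes temperatures at which correlation decay on the tree fails. The proof uses instead (a) exchangeability of the cavities of a random hypergraph and (b) a monotonicity property of fermionic correlation functions.
\end{abstract}

\section{Introduction}
The SYK model is a system of $n$ Majorana fermions in which every set of $q$ fermions interacts through a random coupling. It goes back to Sachdev and Ye~\cite{SY} and Kitaev~\cite{Kit}. Maldacena and Stanford~\cite{MS} described its thermodynamics by path integral methods, in terms of the Schwinger--Dyson equation.

Rigorous results are recent. Bounds on the ground state energy were proved in~\cite{FTW,HO,BKM}, and Anschuetz, Chen, Kiani and King~\cite{ACKK} showed that the quenched and annealed free energies agree. Gamarnik, Pernice, Schmidhuber and Zlokapa~\cite{GPSZ} computed the free energy limit for $|\beta|\le\beta^*(q)$ by means of a cavity recursion for chords on hypertrees. They proposed to reach lower temperatures through local tree structure and correlation decay. He~\cite{He} then proved, by Gaussian integration by parts with auxiliary fermions, that the limit is the Schwinger--Dyson value for every even $q\ge4$ and every $\beta$. That paper also treats growing $q$ and the spectral edge. Lindeberg's method, as used in~\cite{AGK}, carries such limits over to diluted models whose degree tends to infinity.

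These results do not determine the free energy of the sparse SYK model~\cite{XSSS,GJRV,TORHN}, in which each fermion appears in a bounded number $d$ of terms. There the field acting on a fermion is not Gaussian, and the answer involves its correlation functions of all orders. Xu, Susskind, Su and Swingle~\cite{XSSS} study the version with Gaussian couplings by expanding around a uniform, replica-diagonal saddle point, and note that their analysis does not exclude non-uniform saddles. We have found no rigorous formula in the literature for bounded degree and $q\ge4$.

\subsubsection*{The main result and the proof technique}
The Hamiltonian of~\cite{GPSZ} places couplings of equal magnitude and random sign on the complete hypergraph. We replace the complete hypergraph by a random $d$-regular one and compute the limit exactly for $\beta\le c(q)d^{1/6}$ (Theorem~\ref{thm:main}). Thus every temperature is covered once $d$ is a large enough constant. The signs need not be random: they may all be equal, or be chosen after the hypergraph is revealed. Letting $d\to\infty$ returns the limit of~\cite{GPSZ} and the fixed-$q$ limit of~\cite{He}, with an explicit first correction (Theorem~\ref{thm:large}). We do not compute the free energy for $\beta>c(q)d^{1/6}$.

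For $q\ge4$ the root of a deep tree does not forget the boundary once $\beta$ exceeds a constant independent of $d$ (Proposition~\ref{prop:osc}). So we use the randomness of the hypergraph. We open many cavities in it, pass to the local limit, and decompose the limiting state into pure equilibrium states. In a pure state each cavity carries a \emph{message}, the collection of its imaginary-time correlation functions, and messages obey an exact recursion. A new cavity built from old ones is exchangeable with the remaining old ones. On the other hand, building it averages about $d$ weak inputs and reduces the variance. Hence the variance is zero and the common message is a fixed point. The fixed point is unique because the recursion is nearly the composition of an increasing map with a decreasing one.

Several ingredients have antecedents. Our recursion extends the chord recursion of~\cite{GPSZ} from pairs of times to all even sets of times. It is a fermionic form of the quantum cavity method of the physics literature~\cite{LSS,KRSZ}, and the answer has the usual Bethe form~\cite{MP}. Computing a free energy from increments is the scheme of Aizenman, Sims and Starr~\cite{ASS}, carried out for classical models on random regular graphs by Coja-Oghlan and Perkins~\cite{CP}. The use of exchangeable arrays that are invariant under a cavity step follows Panchenko~\cite{Pan}. Uniqueness for the dense equation is~\cite[Lemma 2.4]{He}, and we claim no novelty for the monotonicity argument in that case.

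Section~\ref{sec:result} states the results. Section~\ref{sec:proof} proves the main theorem, apart from propositions deferred to Section~\ref{sec:loose}. Section~\ref{sec:large} treats large degree, and Section~\ref{sec:open} lists open problems.

\subsubsection*{Notations and conventions}
Throughout, $q\ge2$ is even, $d\ge2$, $\beta>0$, and
\[
b=2^{-q/2}\beta,\qquad \theta=b/\sqrt d,\qquad N=(d-1)(q-1).
\]
Constants $C$ and $O(\cdot)$ depend only on $q$ unless we say otherwise.

For $q\mid nd$, the random regular hypergraph $\G(n,d)$ is the configuration model. Each node of $[n]=\{1,\dots,n\}$ has $d$ half-edges, and the half-edges are partitioned uniformly at random into blocks of size $q$. The blocks with $q$ distinct nodes are the hyperedges.

We write $T$ for the infinite $q$-uniform hypertree whose root has degree $d-1$ and whose other nodes have degree $d$. It consists of a root joined by $d-1$ hyperedges to $N$ copies of $T$. Its truncation at depth $R$ is $T_R$.

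\section{Main result. Free energy limit}\label{sec:result}
For a countable set $U$, let $\fA(U)$ be the C$^*$-algebra generated by self-adjoint $\gamma_i$, $i\in U$, with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}$. The normalized trace $\tr$ vanishes on every nonempty product of distinct generators. An element is even or odd according to its sign under the parity automorphism $\gamma_i\mapsto-\gamma_i$. For $I=\{i_1<\dots<i_q\}$ put $\gamma_I=\ii^{q/2}\gamma_{i_1}\cdots\gamma_{i_q}$, a self-adjoint unitary. For a hypergraph $\G$ with signs $s_I=\pm1$ on its hyperedges, define
\[
H_{\G,s}=\frac{2^{-q/2}}{\sqrt d}\sum_{I\in E(\G)}s_I\gamma_I,\qquad
Z(\G,s)=\tr e^{\beta H_{\G,s}}=\tr\exp\Big(\theta\sum_I s_I\gamma_I\Big).
\]
The dense partition function $Z_{n,q}(\beta)$ of~\cite{GPSZ} is obtained by taking the complete hypergraph, independent uniform signs, and $n^{q-1}/(q-1)!$ in place of $d$.

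We need equilibrium states of infinite systems. A \emph{dynamics} on $\fA(U)$ is a strongly continuous group $(\tau_t)_{t\in\mathbb R}$ of automorphisms commuting with parity. A positive functional $\varphi$ is \emph{KMS} if, for all $A,B$, the function $t\mapsto\varphi(A\tau_t(B))$ has a bounded continuous extension to $0\le\operatorname{Im}t\le1$ that is analytic inside and equals $\varphi(\tau_t(B)A)$ at $t+\ii$. An \emph{equilibrium state} is a KMS state that vanishes on odd elements. For $0\le t_1\le\dots\le t_r\le1$ we write $\varphi(A_1(t_1)\cdots A_r(t_r))$ for the analytic continuation of $\varphi(\tau_{z_1}(A_1)\cdots\tau_{z_r}(A_r))$ to $z_j=\ii t_j$; see (F1) below. For finite $U$ the basic example is given by an even self-adjoint $\sH$:
\[
\varphi=\tr(e^{\sH}\,\cdot\,)/\tr e^{\sH},\qquad \tau_t(A)=e^{-\ii t\sH}Ae^{\ii t\sH},\qquad A(t)=e^{t\sH}Ae^{-t\sH}.
\]

Let $\Omega$ be the set of finite subsets of $(0,1)$ of even size. Sets of size two are \emph{chords}. Let $dS$ be Lebesgue measure on each simplex $\{t_1<\dots<t_{2k}\}$, with a unit atom at $\emptyset$, and put $\lambda(dS)=\theta^{|S|}dS$. The total mass of $\lambda$ is $\cosh\theta$. The \emph{message} of an odd self-adjoint unitary $\gamma$ in an equilibrium state $\varphi$ is the function on $\Omega$ given by
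\[
m(S)=\varphi\big(\gamma(t_1)\cdots\gamma(t_{2k})\big),\qquad S=\{t_1<\dots<t_{2k}\}.
\]
Let $\cM$ be the closed convex hull in $L^2(dS)$ of the messages, over all choices of $U,\tau,\varphi,\gamma$. Its elements satisfy $|m|\le1$ and $m(\emptyset)=1$. An isolated fermion has the constant message $\one$.

Define the crossing sign and a family of linear operators by
\[
K(S,S')=(-1)^{\#\{(t,t')\in S\times S':\,t>t'\}},\qquad
(L_um)(S)=\int u(S')K(S,S')\,m(S\cup S')\,\lambda(dS').
\]
On chords, $K$ is the intersection function of~\cite{GPSZ}. The \emph{cavity equation} is
\begin{equation}\label{eq:cav}
m=\frac{L_u^{\,d-1}\one}{(L_u^{\,d-1}\one)(\emptyset)},\qquad u=m^{q-1},
\end{equation}
where $m^{q-1}$ is the pointwise power.

\begin{proposition}[The cavity solution]\label{prop:fix}
There is $c(q)>0$ such that, for $\beta\le c(q)d^{1/6}$, equation \eqref{eq:cav} has exactly one solution $m_*\in\cM$.
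\end{proposition}

With $u_*=m_*^{q-1}$, put
\begin{equation}\label{eq:bethe}
\Zn=(L_{u_*}^{\,d}\one)(\emptyset),\qquad \Ze=\int m_*^q\,d\lambda,\qquad
P_{q,d}(\beta)=\log\Zn-\frac{d(q-1)}q\log\Ze .
\end{equation}
Both $\Zn$ and $\Ze$ are positive by Lemma~\ref{lem:attach} below.

The second preliminary holds at every temperature. Call a hyperedge $I$ \emph{$R$-good} if, after $I$ is deleted, the depth-$R$ neighborhoods of its $q$ nodes are disjoint copies of $T_R$.

\begin{proposition}[Changing a sign]\label{prop:sign}
For all $q,d,\beta$ and $\delta>0$ there is $R$ with the following property. In any finite signed hypergraph with degrees at most $d$, changing the sign of an $R$-good hyperedge changes $\log Z$ by at most $\delta$.
\end{proposition}

\begin{theorem}\label{thm:main}
For every even $q\ge2$ there is $c(q)>0$ such that, for all $d\ge2$ and $0<\beta\le c(q)d^{1/6}$,
\[
\max_{s}\Big|\frac1n\log Z(\G(n,d),s)-P_{q,d}(\beta)\Big|\longrightarrow0
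\]
in probability as $n\to\infty$ with $q\mid nd$. The maximum is over all choices of signs.
\end{theorem}

In the normalization of~\cite{GPSZ}, the free energy limit is $P_{q,d}(\beta)/\beta$. The next proposition shows that for $q\ge4$ and large $d$ the theorem extends beyond the regime of correlation decay.

\begin{proposition}[Oscillation on the tree]\label{prop:osc}
Let $q\ge4$, and let $g_R(t)=\varphi(\gamma(0)\gamma(t))$ be the two-point function of the root in the Gibbs state on $T_R$. If $c(q)$ is small enough, there is $\beta_0(q)$ such that for $\beta_0(q)\le\beta\le c(q)d^{1/6}$ the average $\frac\pi2\int_0^1g_R(t)\sin(\pi t)\,dt$ is at least $1-1/q$ for all even $R$ and at most $1/2$ for all odd $R$.
\end{proposition}

To describe large $d$, let $\cD$ be the set of functions on $(0,1)$ of the form
\begin{equation}\label{eq:leh}
g=\int c_E\,\rho(dE),\qquad c_E(t)=\frac{\cosh(E(t-1/2))}{\cosh(E/2)},\qquad c_\infty=0,
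\end{equation}
where $\rho$ is a probability measure on $[0,\infty]$. The letter $\omega$ always ranges over $\pi,3\pi,5\pi,\dots$, and $\hat g(\omega)=\int_0^1g(t)\sin(\omega t)\,dt$. For $g\in\cD$ let $W_g(\{t_1<\dots<t_{2k}\})$ be the Pfaffian of the antisymmetric matrix with entries $g(t_j-t_i)$, $i<j$. The Schwinger--Dyson equation reads
\begin{equation}\label{eq:sd}
\hat g(\omega)=\frac2{\omega+2b^2\hat u(\omega)},\qquad u=g^{q-1}.
\end{equation}
The usual Green's function is $G(t)=\frac12g(t/\beta)$.

\begin{theorem}\label{thm:large}
Fix $q$ and $\beta>0$. Equation \eqref{eq:sd} has a unique solution $g\in\cD$, and as $d\to\infty$,
\[
P_{q,d}(\beta)=P_q(\beta)+\frac{Q_q(\beta)}d+O_{q,\beta}(d^{-2}),
\]
where
\begin{align*}
P_q(\beta)&=\sum_\omega\log\Big(1+\frac{2b^2\hat u(\omega)}\omega\Big)-\frac{q-1}{2q}\,b^2\int_0^1g^q,\\
Q_q(\beta)&=b^4\bigg[\int_{|S|=4}\Big(\frac1qW_g^q-W_uW_g\Big)dS+\frac{q-1}{8q}\Big(\int_0^1g^q\Big)^2\bigg].
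\end{align*}
Consequently the dense model satisfies $n^{-1}\E\log Z_{n,q}(\beta)\to P_q(\beta)$.
\end{theorem}

The last assertion is known~\cite{FTW,He}. We derive it to show that Theorem~\ref{thm:main} contains the dense case. Since the quenched and annealed limits agree~\cite{ACKK}, it identifies the limit $f_q(\beta)$ of~\cite{GPSZ} with $P_q(\beta)/\beta$. As $\beta\to0$ we have $g\to1$ and $Q_q(\beta)\sim\frac{q-1}{12q}b^4$, so the sparse and dense limits are different functions.

\section{Proof of the main result Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Equilibrium states on forests}
We use four standard facts.

\begin{enumerate}
\item[(F1)] For a KMS state $\varphi$, the function $\varphi(\tau_{z_1}(A_1)\cdots\tau_{z_r}(A_r))$ extends continuously to the region $0\le\operatorname{Im}z_1\le\dots\le\operatorname{Im}z_r\le1$. The extension is analytic inside and bounded by $\prod_j\|A_j\|$; see~\cite{Ar1}.

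\item[(F2)] A self-adjoint $V$ determines a perturbed dynamics $\tau^V$ and a linear bijection $\varphi\mapsto\varphi^V$ between the cones of KMS functionals of $\tau$ and $\tau^V$, with $(\varphi^V)^{V'}=\varphi^{V+V'}$; see~\cite{Ar2} and~\cite[Section 5.4.1]{BR}. In the finite example, $\varphi^V=\tr(e^{\sH+V}\cdot)/\tr e^{\sH}$. The correlation function $\varphi^V(A_1(t_1)\cdots A_r(t_r))$, formed with $\tau^V$, equals
\begin{equation}\label{eq:dyson}
\sum_{k\ge0}\int_{0<x_1<\dots<x_k<1}\varphi\big(\mathrm T[A_1(t_1)\cdots A_r(t_r)V(x_1)\cdots V(x_k)]\big)\,dx .
\end{equation}
Here $\mathrm T$ arranges the factors by increasing time, without signs. (For entire analytic elements this follows from the cocycle identity for the Dyson series. The general case follows by norm approximation and (F1).) We only use even $V$, which preserves evenness.

\item[(F3)] The KMS states form a compact Choquet simplex; that is, their cone is a lattice. If $(\pi,\eta)$ is the GNS representation of a KMS state $\varphi$, then $\eta$ is separating for $\pi(\fA(U))''$. The KMS functionals dominated by $\varphi$ are exactly the functionals $\langle\eta,X\pi(\cdot)\eta\rangle$ with $0\le X\le1$ in the center of $\pi(\fA(U))''$, and $X$ is unique. See~\cite[Section 5.3]{BR}.

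\item[(F4)] Consider Hamiltonians $\theta\sum s_I\gamma_I$ on finite hypergraphs with degrees at most $d$. If two of them agree within distance $R$ of the support of a polynomial $A$, their real-time evolutions of $A$ differ in norm by $o(1)$ as $R\to\infty$, uniformly over the Hamiltonians and over bounded times. This is the Lieb--Robinson bound~\cite{LR,NSY}. It also defines the dynamics of $\theta\sum\gamma_I$ on an infinite hypergraph with degrees at most $d$.
\end{enumerate}

Parity acts as an order automorphism of the lattice in (F3), so its fixed points form a sublattice. Hence the equilibrium states form a compact metrizable simplex. We call its extreme points \emph{pure equilibrium states}. Every equilibrium state is the barycenter of a unique probability measure on the pure ones, and this measure depends measurably on the state~\cite{Ph}.

\begin{lemma}\label{lem:factor}
Suppose that $U=U_1\sqcup U_2$ and that the dynamics preserves $\fA(U_1)$ and $\fA(U_2)$. Let $\varphi$ be an equilibrium state, $A\in\fA(U_1)$ and $B\in\fA(U_2)$.
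\begin{enumerate}
\item[(a)] If $A$ or $B$ is odd, then $\varphi(AB)=0$.
\item[(b)] If $\varphi$ is a pure equilibrium state, then $\varphi(AB)=\varphi(A)\varphi(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\varphi$ vanishes on odd elements, we may assume that both are odd. Then $A$ anticommutes with $\tau_t(B)$, so $f(t)=\varphi(A\tau_t(B))$ satisfies $f(t+\ii)=-f(t)$. Thus $f$ extends to a bounded entire function. It is constant, and therefore zero.

(b) By (a) and linearity, we may assume that $B$ is even and $0\le B\le1$. Then $B$ commutes with $\fA(U_1)$, so $A\mapsto\varphi(AB)$ is an even KMS functional on $\fA(U_1)$ dominated by $\varphi$. Since $\eta$ is separating, $\pi(\fA(U_1))''$ is isomorphic to the GNS algebra of the restriction of $\varphi$. By (F3), $\varphi(AB)=\langle\eta,X\pi(A)\eta\rangle$ for a unique $0\le X\le1$ in the center of $\pi(\fA(U_1))''$.

Uniqueness forces $X$ to be even. So $X$ also commutes with $\pi(\fA(U_2))$, and is central in $\pi(\fA(U))''$. Therefore $X$ and $1-X$ split $\varphi$ into two even KMS functionals on $\fA(U)$. By extremality, $\langle\eta,X\pi(\cdot)\eta\rangle$ is a multiple of $\varphi$. Taking $A=1$ shows that the multiple is $\varphi(B)$.
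\end{proof}

Let $\F$ be a countable hypergraph with degrees at most $d$, with the dynamics of $\theta\sum\gamma_I$. Let $\sH_j$ be finite Hamiltonians as in (F4), some of whose generators are identified with generators of $\F$. We say that $\sH_j$ \emph{approaches} $\F$ if, for each node $v$ of $\F$ and all large $j$, the terms containing $\gamma_v$ are the same in $\sH_j$ as in $\F$. Restrict the Gibbs state of $\sH_j$ to the identified generators and extend it by zero to the other monomials. This gives a state $\varphi_j$ on the algebra of $\F$.

\begin{lemma}\label{lem:limit}
If $\sH_j$ approaches $\F$ and $\varphi_j\to\varphi$ weak$^*$, then $\varphi$ is an equilibrium state. For every polynomial $A$ and every even self-adjoint polynomial $V$,
\[
\tr(Ae^{\sH_j+V})/\tr e^{\sH_j}\longrightarrow\varphi^V(A).
\]
Moreover, $\varphi^V(A)$ and the message of a given generator are continuous functions of the equilibrium state $\varphi$.
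\end{lemma}

\begin{proof}
By (F4), the real-time correlation functions of polynomials under $\sH_j$ converge to those of $\varphi$. For two-point functions this gives bounded convergence on both boundary lines of the strip. Poisson's formula then gives the KMS condition for $\varphi$.

Fix $0\le t_1\le\dots\le t_r$ with $0<t_r<1$. Let $f_j(z)$ be the difference between the correlation functions of $\sH_j$ and of $\varphi$ at the times $zt_1,\dots,zt_r$. By (F1), the $f_j$ are uniformly bounded on $0\le\operatorname{Im}z\le1/t_r$ and analytic inside. They tend to zero on the real line. Since $\log|f_j|$ is subharmonic, $f_j(\ii)\to0$. So the imaginary-time correlation functions converge, and we may pass to the limit in \eqref{eq:dyson}. The same argument applies to a convergent sequence of equilibrium states.
\end{proof}

\subsection{Contribution of a new node}
Given finitely many systems in equilibrium states, their \emph{product} lives on the disjoint union of the index sets. The dynamics acts separately on the factors, and the state is $\varphi(A_1\cdots A_r)=\prod_j\varphi_j(A_j)$. This is a state because the $\varphi_j$ are even~\cite{AM}, and the KMS condition holds factor by factor.

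From now on, except in the proof of Proposition~\ref{prop:sign}, we assume $\beta\le c(q)d^{1/6}$. Taking $c(q)$ small makes each of $\theta^2=b^2/d$, $b^4/d$ and $b^6/d$ as small as we wish.

\begin{lemma}\label{lem:attach}
Consider odd self-adjoint unitaries lying in distinct factors of a product.
\begin{enumerate}
\item[(a)] If $\gamma^{(1)},\dots,\gamma^{(q-1)}$ have messages $m_1,\dots,m_{q-1}$, then $\xi=\ii^{q/2-1}\gamma^{(1)}\cdots\gamma^{(q-1)}$ is an odd self-adjoint unitary with message $m_1\cdots m_{q-1}$.
\item[(b)] Let $\gamma,\xi_1,\dots,\xi_r$ have messages $m,u_1,\dots,u_r$, and let $V=\sum_a\pm\ii\theta\gamma\xi_a$. Then $\varphi^V(1)=(L_{u_r}\cdots L_{u_1}m)(\emptyset)$. In the state $\varphi^V/\varphi^V(1)$, the message of $\gamma$ is $L_{u_r}\cdots L_{u_1}m/\varphi^V(1)$, and the factors not touched by $V$ are unchanged.
\item[(c)] The set $\cM$ is closed under products of $q-1$ elements. For $u,m\in\cM$ we have $L_um=zm'$ with $m'\in\cM$ and $1-\theta^2\le z\le1+\theta^2$.
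\end{enumerate}
\end{lemma}

\begin{proof}
Odd elements of different factors anticommute at all real times. So the constant produced by sorting a word according to factors does not depend on the times, and can be found by setting all times to zero. A direct computation gives $\xi^*=\xi$ and $\xi^2=1$, and (a) follows.

For (b), first take $r=1$. In \eqref{eq:dyson}, let $\gamma$ occur at the times $S$ and $V$ at the times $S'$. The term vanishes if $|S'|$ is odd. Otherwise it is a constant times $m(S\cup S')u_1(S')$. Since $\gamma$ and $\ii\gamma\xi_1$ anticommute and square to $1$, the constant is $\theta^{|S'|}K(S,S')$. Integrating over $S'$ gives $L_{u_1}m$. The same expansion shows that the perturbed state is the product of the merged system with the untouched factors. We can therefore induct on $r$.

For messages, (c) follows from (a), (b) and $\lambda(\Omega\setminus\{\emptyset\})=\cosh\theta-1\le\theta^2$. It extends to $\cM$ because the operations are multilinear and continuous under bounded convergence in measure.
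\end{proof}

Almost everywhere, $K$ is symmetric and multiplicative under disjoint unions. Hence the operators $L_u$ commute. For $\bu=(u_1,\dots,u_r)\in\cM^r$ define
\[
\cZ(\bu)=(L_{u_1}\cdots L_{u_r}\one)(\emptyset)>0,\qquad F(\bu)=L_{u_1}\cdots L_{u_r}\one/\cZ(\bu)\in\cM .
\]
We write $F_r(u)$ when all $r$ entries equal $u$, so that \eqref{eq:cav} reads $m=F_{d-1}(m^{q-1})$. For functions on $\Omega$, let $\|\cdot\|_p$ be the $L^p$ norm for the probability measure proportional to $\lambda$ on $\Omega\setminus\{\emptyset\}$. Put
\[
\Lambda_m(S,S')=K(S,S')m(S\cup S')-m(S)m(S').
\]

\begin{lemma}\label{lem:smooth}
Removing one entry of $\bu$ changes $\cZ$ by a factor $1+O(\theta^2)$, and changes $F$ by $O(\theta^2)$ in supremum norm. For $\bu,\bu'\in\cM^r$, put $h_a=u_a-u_a'$ and $\bu_x=(1-x)\bu'+x\bu$. Then, in supremum norm,
\begin{equation}\label{eq:lin}
F(\bu)-F(\bu')=\int_0^1\!\!\int \Lambda_{F(\bu_x)}(\cdot,S')\sum_ah_a(S')\,\lambda(dS')\,dx+O\Big(\theta^4\sum_a\|h_a\|_1\Big).
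\end{equation}
In particular,
\begin{equation}\label{eq:lip}
\|F(\bu)-F(\bu')\|_\infty\le C\theta^2\Big\|\sum_ah_a\Big\|_1+C\theta^4\sum_a\|h_a\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde m\in\cM$ be the value of $F$ with the $a$-th entry removed. Then $F=L_{u_a}\tilde m/z$, where $z=(L_{u_a}\tilde m)(\emptyset)$ is the ratio of the two values of $\cZ$. Since $|\tilde m|\le1$, we have $|L_{u_a}\tilde m-\tilde m|\le\theta^2$. This proves the first claim.

As $h_a(\emptyset)=0$, the derivative of $F$ in its $a$-th entry in the direction $h_a$ is
\[
\frac{L_{h_a}\tilde m-F\cdot(L_{h_a}\tilde m)(\emptyset)}z
=\int \Lambda_F(\cdot,S')h_a(S')\,\lambda(dS')+O(\theta^4\|h_a\|_1).
\]
Here we replaced $\tilde m$ by $F$ and $z$ by $1$. The segment $\bu_x$ lies in $\cM^r$ by convexity. Summing over $a$ and integrating along it gives \eqref{eq:lin}, and $|\Lambda_m|\le2$ gives \eqref{eq:lip}.
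\end{proof}

\subsection{Exchangeable cavities}
Given a sequence $(m_l)_{l\ge1}$ in $\cM$, split its first $N$ terms into $d-1$ consecutive groups of size $q-1$. Let $u_a$ be the product over the $a$-th group, and let $\bu=(u_1,\dots,u_{d-1})$. Call a random probability measure on $\cM^{\mathbb N}$ \emph{exchangeable} if its law is invariant under finite permutations of the coordinates.

\begin{lemma}\label{lem:rigid}
Let $\mu'$ and $\mu$ be exchangeable random probability measures on $\cM^{\mathbb N}$. Suppose that $\mu$ is the image of the tilted measure $\cZ(\bu)\,d\mu'/\int\cZ(\bu)\,d\mu'$ under the map
\begin{equation}\label{eq:shift}
(m_1,m_2,\dots)\longmapsto(F(\bu),m_{N+1},m_{N+2},\dots).
\end{equation}
If $c(q)$ is small enough, then $\mu$ is almost surely carried by constant sequences whose value solves \eqref{eq:cav}.
\end{lemma}

\begin{proof}
Given $\mu'$, sample independent rows $(m^{(r)}_l)_{l\ge1}$, $r\ge0$, from $\mu'$. The columns of this array are exchangeable. By de Finetti's theorem they are i.i.d.\ given their tail $\sigma$-field $\cT$. We write $m_l$ and $\bu$ for the quantities in row $0$, and set
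\[
\bar m=\lim_{L\to\infty}\frac1L\sum_{l\le L}m_l=\E[m_1\mid\cT],\qquad
v=\lim_{L\to\infty}\frac1L\sum_{l\le L}\|m_l-\bar m\|_2^2=\E\big[\|m_1-\bar m\|_2^2\mid\cT\big].
\]
As functions of a sequence, $\bar m$ and $v$ are unchanged by \eqref{eq:shift}. Put $\bar u=\bar m^{q-1}\in\cM$ and $h_a=u_a-\bar u$. Given $\cT$, the $h_a$ are independent and centered, and $\E[\|h_a\|_2^2\mid\cT]\le(q-1)^2v$.

Let $w=\cZ(\bu)/\int\cZ\,d\mu'$. By the law of large numbers, the denominator is the average of $\cZ$ over the rows $r\ge1$. Thus $w$ is a function of $Y_1,\dots,Y_{d-1}$, where $Y_a$ is the $a$-th group of columns. By Lemma~\ref{lem:smooth}, changing one $Y_a$ multiplies $\cZ$ in every row, and hence $w$, by $1+O(\theta^2)$.

Let $w_{aa'}$ be the average of $w$ over $Y_a$ and $Y_{a'}$, given $\cT$ and the other groups. Then $w=(1+O(\theta^2))w_{aa'}$, and $w_{aa'}$ is independent of $(h_a,h_{a'})$ given $\cT$. Therefore
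\[
\E\big[w\|h_a\|_2^2\mid\cT\big]\le Cv\,\E[w\mid\cT],\qquad
\big|\E[w\langle h_a,h_{a'}\rangle\mid\cT]\big|\le C\theta^2v\,\E[w\mid\cT]\quad(a\ne a').
\]
Squaring \eqref{eq:lip} and using $\|\cdot\|_1\le\|\cdot\|_2\le\|\cdot\|_\infty$, we obtain
\begin{equation}\label{eq:contract}
\E\big[w\|F(\bu)-F_{d-1}(\bar u)\|_2^2\big]\le C(\theta^4d+\theta^6d^2)\,\E[wv]=C\,\frac{b^4+b^6}d\,\E[wv]\le\tfrac12\E[wv].
\end{equation}

Now let $\E_\mu$ denote expectation for a sequence drawn from $\mu$, averaged over $\mu$. By hypothesis, \eqref{eq:contract} says that $\E_\mu\|m_1-F_{d-1}(\bar m^{q-1})\|_2^2\le\frac12\E_\mu v$. This sequence is also exchangeable. So, given its tail, its first coordinate has mean $\bar m$ and variance $v$. Hence
\[
\E_\mu v+\E_\mu\|\bar m-F_{d-1}(\bar m^{q-1})\|_2^2\le\tfrac12\E_\mu v ,
\]
and both terms on the left vanish.
\end{proof}

\subsection{Proof completion}\label{sec:complete}
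We use Proposition~\ref{prop:sign} and the uniqueness part of Proposition~\ref{prop:fix}. Their proofs in Section~\ref{sec:loose} do not depend on this subsection. The existence part is obtained in Step 3. Constants here may depend on $d$ and $\beta$.

\medskip\noindent\emph{Step 1: increments.}
For $q\mid nd-k$, let $\G=\G_{n,k}$ be the configuration model in which the nodes $1,\dots,k$, called cavities, have $d-1$ half-edges and the other nodes have $d$. Give it independent uniform signs, and put $\ell(n,k)=\E\log Z(\G)$. Let $\G^-$ be $\G$ with the blocks at node $1$ deleted. Let $\G^+$ be $\G$ with the hyperedge $\{1,\dots,q\}$ added, with a uniform sign. For fixed $k\ge q$ and $n\to\infty$,
\begin{equation}\label{eq:incr}
\begin{aligned}
\ell(n,k)-\ell(n-1,k+N-1)&=\E\log\big(Z(\G)/Z(\G^-)\big)+o(1),\\
\ell(n,k-q)-\ell(n,k)&=\E\log\big(Z(\G^+)/Z(\G)\big)+o(1).
\end{aligned}
\end{equation}
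To see this, note that one hyperedge changes $\log Z$ by at most $\theta$, and an isolated node does not change $Z$. Given the deleted blocks, $\G^-$ is a configuration model. With probability $1-o(1)$ its degrees are, up to relabeling, those of $\G_{n-1,k+N-1}$ with an extra isolated node. Otherwise the two degree sequences differ in a bounded number of half-edges, and the two models can be coupled to differ in a bounded number of blocks. This gives the first line. The second follows in the same way by deleting a uniformly chosen block of $\G_{n,k-q}$.

\medskip\noindent\emph{Step 2: the local limit.}
Order each hyperedge of $T$ with its parent node first, in the same way in every subtree, and use this order to define $\gamma_I$. A \emph{chart} of depth $R$ at a node is an isomorphism $\iota$ from $T_R$ onto its depth-$R$ neighborhood, together with signs $\sigma_v$ such that $\gamma_v\mapsto\sigma_v\gamma_{\iota(v)}$ sends each $\gamma_I$ to $s_{\iota(I)}\gamma_{\iota(I)}$. Given $\iota$, such signs can be chosen one generation at a time, and their number does not depend on $s$.

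Take any $k_j\to\infty$, and any $n_j$ so large that, with probability at least $1-1/j$, the cavities of $\G_{n_j,k_j}$ have disjoint charts of depth $j$. Condition on this event, and choose the charts independently and uniformly. The logarithms in \eqref{eq:incr} are bounded, so the conditioning changes their expectations by $o(1)$.

Through the charts, $\G$ approaches the forest $\F$ made of countably many copies of $T$. Likewise $\G^-$ approaches the forest $\F^-$ obtained by deleting the root hyperedges of the first copy. This forest consists of an isolated node $o$ and copies of $T$, of which we list the $N$ new ones first. Let $V=\theta\sum\gamma_I$ be the sum of the deleted terms.

The state space is compact and metrizable. After passing to a subsequence and applying Skorokhod's theorem, we may assume that the Gibbs states of $\G^-$ converge almost surely to a random state $\varphi'$. By Lemma~\ref{lem:limit}, $\varphi'$ is an equilibrium state on $\F^-$, the ratio $Z(\G)/Z(\G^-)$ tends to $(\varphi')^V(1)$, and the Gibbs states of $\G$ tend to $\varphi=(\varphi')^V/(\varphi')^V(1)$.

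The laws of $\varphi$ and $\varphi'$ are invariant under finite permutations of their trees. For $\varphi$ this is the symmetry of $\G_{n,k}$. For $\varphi'$, fix $\G^-$ and the deleted blocks. Specifying the signs of the deleted hyperedges and a chart at node $1$ is the same as specifying three things: the sign $\sigma_o$, a numbering of the new cavities compatible with the blocks, and a chart at each new cavity. The inherited charts are therefore independent and uniform. So, to depth $j-1$ and up to $o(1)$ in total variation, $\G^-$ is a relabeled copy of $\G_{n-1,k+N-1}$ with uniform charts and an isolated node. This model is symmetric in all its cavities.

\medskip\noindent\emph{Step 3: pure states.}
Decompose $\varphi'$ and $\varphi$ into pure equilibrium states, and record the messages of the roots of the trees. This gives exchangeable random measures $\mu'$ and $\mu$ on $\cM^{\mathbb N}$.

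By Lemma~\ref{lem:factor}, a pure equilibrium state $\chi$ on $\F^-$ is a product over components. By Lemma~\ref{lem:attach}, $\chi^V(1)=\cZ(\bu)$, and the root messages of $\chi^V/\chi^V(1)$ are given by \eqref{eq:shift}. The map $\chi\mapsto\chi^V$ is a continuous linear bijection of cones, so it preserves extreme rays and commutes with barycenters. Since the decomposition of $\varphi$ is unique, $\mu'$ and $\mu$ satisfy the hypothesis of Lemma~\ref{lem:rigid}.

In particular \eqref{eq:cav} has a solution $m_*$. By uniqueness, $\mu$ is the point mass at $(m_*,m_*,\dots)$. Since $\cZ>0$, the coordinates beyond $N$ equal $m_*$ under $\mu'$ as well, and by exchangeability all coordinates do. Consequently
\[
\frac{Z(\G)}{Z(\G^-)}\to(L_{u_*}^{\,d-1}\one)(\emptyset)=\frac{\Zn}{\Ze},\qquad
\frac{Z(\G^+)}{Z(\G)}\to(L_{u_*}m_*)(\emptyset)=\Ze .
\]
The first equality follows from \eqref{eq:cav}. The second limit uses Lemmas~\ref{lem:factor}--\ref{lem:attach} once more. The expectations of the logarithms converge by bounded convergence.

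\medskip\noindent\emph{Step 4: telescoping.}
The sequences $k_j$ and $n_j$ were arbitrary, subject to $n_j$ being large. Hence, as $n\to\infty$ and then $k\to\infty$, the two increments in \eqref{eq:incr} tend to $\log(\Zn/\Ze)$ and $\log\Ze$. Use the first increment $q$ times and the second $N-1$ times. Since $q+N-1=d(q-1)$, we get
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\big|\ell(n,k)-\ell(n-q,k)-qP_{q,d}(\beta)\big|=0,
\]
where $q\mid k$ and $q\mid nd$. Summing over $n$ and using $\ell(n,k)-\ell(n,0)=O(k)$ gives $\ell(n,0)/n\to P_{q,d}(\beta)$.

Exchanging two half-edges or changing one sign changes $\log Z$ by at most $4\theta$. By the Azuma--Hoeffding inequality, $n^{-1}\log Z\to P_{q,d}(\beta)$ in probability for random signs. Finally, for fixed $R$, all but $o(n)$ hyperedges of $\G(n,d)$ are $R$-good with probability tending to one. On this event, changing signs one at a time and using Proposition~\ref{prop:sign} gives
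\[
\max_{s,s'}|\log Z(\G(n,d),s)-\log Z(\G(n,d),s')|\le\delta nd/q+o(n).
\]
As $\delta>0$ is arbitrary, Theorem~\ref{thm:main} follows.\qed

\section{Loose ends. Proof of Propositions~\ref{prop:fix}, \ref{prop:sign} and \ref{prop:osc}}\label{sec:loose}
We begin by comparing the recursion with free fermions. The set $\cD$ is convex and compact in $L^2(0,1)$. Its elements take values in $[0,1]$ and are symmetric about $1/2$. They satisfy $0\le\hat g(\omega)\le2/\omega$, because $\hat c_E(\omega)=2\omega/(\omega^2+E^2)$. For symmetric functions, Parseval's identity reads $\int_0^1fg=2\sum_\omega\hat f\hat g$.

Every $m\in\cM$ has a two-point function $m^\circ\in\cD$, defined by $m(\{s<t\})=m^\circ(t-s)$. Indeed, for a message the spectral theorem gives $m^\circ(t)=\int e^{-Et}\nu(dE)$ for a probability measure $\nu$ on $\mathbb R$. The KMS condition gives $\nu(-dE)=e^{-E}\nu(dE)$, which is \eqref{eq:leh} with $\rho$ the law of $|E|$.

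For $u\in\cD$ and $\kappa\ge0$, define a symmetric function $\Gamma_\kappa(u)$ and a number $\Pi_\kappa(u)$ by
\[
\widehat{\Gamma_\kappa(u)}(\omega)=\frac2{\omega+2\kappa\hat u(\omega)},\qquad
\Pi_\kappa(u)=\sum_\omega\log\Big(1+\frac{2\kappa\hat u(\omega)}\omega\Big).
\]
Both depend continuously on $u\in\cD$, by dominated convergence.

\begin{lemma}\label{lem:wick}
Let $u\in\cD$, $r\le d$ and $\kappa=r\theta^2$. Then $W_u\in\cM$, $\Gamma_\kappa(u)\in\cD$, and
\begin{equation}\label{eq:free}
L_{W_u}^{\,r}\one=e^{\Pi_\kappa(u)}\,W_{\Gamma_\kappa(u)} .
\end{equation}
If every entry of $\bu\in\cM^r$ has two-point function $u$, then
\begin{equation}\label{eq:near}
\|F(\bu)-W_{\Gamma_\kappa(u)}\|_\infty\le Cb^4/d .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sH=\frac\ii4\sum A_{jk}\gamma_j\gamma_k$ with $A$ real and antisymmetric. Reducing $A$ to $2\times2$ blocks gives $\tr e^{\sH}=\prod_\omega\det(1+A/\omega)$. Together with Wick's theorem, it also shows that for a real unit vector $x$ the message of $\sum x_j\gamma_j$ is $W_g$, where $\hat g(\omega)=2\langle x,(\omega+A)^{-1}x\rangle$.

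Suppose first that $u=\sum\rho_jc_{E_j}$ is a finite sum with finite $E_j$. For $\sH=\frac\ii2\sum E_j\gamma_j\gamma_j'$, the element $\xi=\sum\sqrt{\rho_j}\gamma_j$ has message $W_u$. Attach $r$ copies of this system to a new fermion as in Lemma~\ref{lem:attach}(b). The result is again quadratic, and the Schur complement of $\omega+A$ at the new fermion is $\omega+2r\theta^2\hat u(\omega)$. This proves \eqref{eq:free} and the two membership claims for such $u$. They extend to $\cD$ by weak approximation of $\rho$.

Finally, $u_a$ and $W_u$ agree on chords, so $\|u_a-W_u\|_1\le C\theta^2$. By \eqref{eq:lip}, the left side of \eqref{eq:near} is at most $Cd\theta^4=Cb^4/d$.
\end{proof}

We will also use the elementary inequality
\begin{equation}\label{eq:mono}
(x-y)(x^{q-1}-y^{q-1})\ge\frac{(x^{q-1}-y^{q-1})^2}{q-1},\qquad x,y\in[0,1].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:fix}]
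Existence was shown in Section~\ref{sec:complete}, without using uniqueness. Let $m,m'\in\cM$ be two solutions. Put $u=m^{q-1}$, $u'=(m')^{q-1}$ and
\[
\Delta=\|m-m'\|_\infty,\qquad h=u^\circ-(u')^\circ,\qquad y=\|h\|_{L^2(0,1)} .
\]
Let $m_x=F_{d-1}((1-x)u'+xu)$. We have $\|u-u'\|_\infty\le(q-1)\Delta$ and $\lambda(|S|\ge4)=O(\theta^4)$. So \eqref{eq:lin} gives
\begin{equation}\label{eq:diff}
m-m'=(d-1)\theta^2\int_0^1\!\!\int_{t_1<t_2}\Lambda_{m_x}(\cdot,\{t_1,t_2\})\,h(t_2-t_1)\,dt\,dx+O(b^4\Delta/d).
\end{equation}
Since $b^4/d$ is small, it follows that $\Delta\le Cb^2y$.

By \eqref{eq:near}, each $m_x$ is within $Cb^4/d$ of $W_g$ for some $g\in\cD$. Extend $g$ and $h$ to odd functions on $(-1,1)$; by symmetry, the extensions are antiperiodic. Expanding the $4\times4$ Pfaffian gives, for $s_1<s_2$ and $t_1<t_2$,
\[
\Lambda_{W_g}(\{s_1,s_2\},\{t_1,t_2\})=-g(t_1-s_1)g(t_2-s_2)+g(t_2-s_1)g(t_1-s_2).
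\]
Integrate against $h(t_2-t_1)$ over $t_1<t_2$, and exchange $t_1$ and $t_2$ in the second term. The result is $f(s_2-s_1)$, where $f=g*h*g$ is the antiperiodic convolution. For symmetric functions $\int_0^1e^{\ii\omega t}g(t)\,dt=\ii\hat g(\omega)$. Hence $\hat f=-\hat g^2\hat h$, and
\[
\int_0^1fh=-2\sum_\omega\hat g(\omega)^2\,\hat h(\omega)^2\le0 .
\]

Now evaluate \eqref{eq:diff} on a chord $\{s_1<s_2\}$, multiply by $h(s_2-s_1)$ and integrate. The integral over chords of a symmetric function of $s_2-s_1$ is half its integral over $(0,1)$. By \eqref{eq:mono}, the left side is at least $y^2/(2(q-1))$. On the right, the contribution of $W_g$ is nonpositive. Therefore
\[
\frac{y^2}{2(q-1)}\le Cb^2\,\frac{b^4}d\,y^2+C\,\frac{b^4}d\,\Delta y\le C\,\frac{b^6}d\,y^2 .
\]
For small $c(q)$ this forces $y=0$, and then $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
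Suppose the claim fails. Then there are signed hypergraphs with $R_j$-good hyperedges $I_j$, where $R_j\to\infty$, such that changing the sign of $I_j$ changes $\log Z$ by more than $\delta$. Delete $I_j$ and choose charts at its nodes. The resulting Hamiltonians approach the union of $q$ copies of $T$. Along a subsequence their Gibbs states converge to an equilibrium state $\varphi$.

Let $V=\theta\gamma_I$, where $I$ is the set of the $q$ roots. By Lemma~\ref{lem:limit}, restoring $I_j$ with its two possible signs multiplies $Z$ by factors that tend to the positive numbers $\varphi^{V}(1)$ and $\varphi^{-V}(1)$. A product of an odd number of real-time translates of $V$ has the form $AB$, where $A$ is odd and belongs to the first tree and $B$ belongs to the others. Its expectation is zero by Lemma~\ref{lem:factor}(a). By analytic continuation, the terms of odd order in \eqref{eq:dyson} vanish. Hence $\varphi^V(1)=\varphi^{-V}(1)$, a contradiction.
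\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:osc}]
Put $p=q-1\ge3$ and $\alpha(g)=\frac\pi2\hat g(\pi)$, the average in the statement. We first show that, uniformly over $g\in\cD$,
\begin{equation}\label{eq:alpha}
\alpha(g^p)\le(p^{-2}+o(1))\,\alpha(g)\qquad\text{as }\alpha(g)\to0 .
\end{equation}
We have $\alpha(c_E)=\pi^2/(\pi^2+E^2)$. As $E\to\infty$, dominated convergence gives $\alpha(c_E^p)\sim\pi^2\int_0^\infty te^{-pEt}dt=\pi^2/(pE)^2$. Given $\delta>0$, choose $E_0$ such that $\alpha(c_E^p)\le(p^{-2}+\delta)\alpha(c_E)$ for $E>E_0$. Split $g=g_-+g_+$ according to whether $E\le E_0$ or $E>E_0$ in \eqref{eq:leh}. Then $g_-\le\rho([0,E_0])\le(1+E_0^2/\pi^2)\alpha(g)$. Jensen's inequality gives $\alpha(g_+^p)\le(p^{-2}+\delta)\alpha(g)$. Since $g^p\le g_+^p+p\,g\,g_-$, this proves \eqref{eq:alpha}.

The signs on $T_R$ can be removed by a chart. By Lemma~\ref{lem:attach}, the root messages then satisfy $m_0=\one$ and $m_{R+1}=F_{d-1}(m_R^p)$. Put $B=4(d-1)\theta^2/\pi^2$, so that $2b^2/\pi^2\le B\le b^2$. By \eqref{eq:near},
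\[
\alpha(g_{R+1})=\frac1{1+B\alpha(g_R^p)}+O(b^4/d).
\]
Suppose that $\alpha(g_R)\ge p/(p+1)$, as is the case for $R=0$. By Jensen's inequality, $\alpha(g_R^p)\ge1/e$. Hence $B\alpha(g_{R+1})\le e+O(b^6/d)\le2.8$. If $\beta_0$ is large, this gives $\alpha(g_{R+1})\le1/2$ and, by \eqref{eq:alpha}, $B\alpha(g_{R+1}^p)\le2.9/p^2$. Since $2.9<p$, for small $c(q)$ we obtain
\[
\alpha(g_{R+2})\ge\frac1{1+2.9/p^2}-O(b^4/d)\ge\frac p{p+1}.
\]
The proposition follows by induction.
\end{proof}

\section{Large degree. Comparison with the dense model}\label{sec:large}
In this section we prove Theorem~\ref{thm:large}. Constants may depend on $q$ and $\beta$, and $d$ is large. We write $\Gamma=\Gamma_{b^2}$ and $\Pi=\Pi_{b^2}$, and $\|\cdot\|$ is the norm of $L^2(0,1)$.

\medskip\noindent\emph{The Schwinger--Dyson solution.}
If $g\in\cD$, then $g^{q-1}$ is the two-point function of $W_g^{q-1}\in\cM$, so it lies in $\cD$. Thus $g\mapsto\Gamma(g^{q-1})$ is a continuous map of $\cD$ into itself. By Schauder's theorem it has a fixed point $g$. Put $u=g^{q-1}$. For any $u'\in\cD$,
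\[
\widehat{\Gamma(u')}-\widehat{\Gamma(u)}=-b^2\,\widehat{\Gamma(u')}\,\widehat{\Gamma(u)}\,(\hat u'-\hat u),
\]
and therefore
\begin{equation}\label{eq:anti}
\int_0^1(\Gamma(u')-\Gamma(u))(u'-u)\le0,\qquad\|\Gamma(u')-\Gamma(u)\|\le b^2\|u'-u\| .
\end{equation}
Together with \eqref{eq:mono}, this shows that the fixed point is unique.

Let $m_d$ be the solution of \eqref{eq:cav}, and put $g_d=m_d^\circ$ and $u_d=g_d^{q-1}$. By \eqref{eq:near} and the first claim of Lemma~\ref{lem:smooth}, $m_d=W_{\Gamma(u_d)}+O(1/d)$. In particular $g_d=\Gamma(u_d)+O(1/d)$. By \eqref{eq:mono} and \eqref{eq:anti},
\[
\frac{\|u_d-u\|^2}{q-1}\le\int_0^1(g_d-g)(u_d-u)\le O(1/d)\,\|u_d-u\| .
\]
So $\|u_d-u\|$, $\|\Gamma(u_d)-g\|$ and $\|g_d-g\|$ are all $O(1/d)$. It follows that $m_d-W_g$ and $W_{u_d}-W_u$ are $O(1/d)$ in $L^1$ on sets of size four.

\medskip\noindent\emph{The expansion.}
In $\Zn$, replace the $d$ copies of $m_d^{q-1}$ by $W_{u_d}$, one at a time. At each step, the value $\tilde m$ of $F$ on the other $d-1$ entries is $m_d+O(1/d)$ by \eqref{eq:near}. The two functions being exchanged agree on chords. So each step decreases the logarithm by
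\[
\log\frac{\int m_d^{q-1}\tilde m\,d\lambda}{\int W_{u_d}\tilde m\,d\lambda}
=\theta^4\int_{|S|=4}(W_g^{q-1}-W_u)W_g\,dS+O(d^{-3}).
\]
Using \eqref{eq:free} for $\Zn$, and expanding $\Ze$ directly, we get
\begin{align*}
\log\Zn&=\Pi(u_d)+\frac{b^4}d\int_{|S|=4}(W_g^q-W_uW_g)\,dS+O(d^{-2}),\\
d\log\Ze&=\frac{b^2}2\int_0^1g_d^q+\frac{b^4}d\bigg[\int_{|S|=4}W_g^q\,dS-\frac18\Big(\int_0^1g^q\Big)^2\bigg]+O(d^{-2}).
\end{align*}
By \eqref{eq:bethe}, $P_{q,d}=\Psi(u_d)+Q_q/d+O(d^{-2})$, where
\[
\Psi(f)=\Pi(f)-\frac{q-1}{2q}\,b^2\int_0^1f^{q/(q-1)},\qquad f\in\cD .
\]
The functional $\Psi$ is concave, and the tangent line inequality reads
\[
\Psi(f')-\Psi(f)\le\frac{b^2}2\int_0^1\big(\Gamma(f)-f^{1/(q-1)}\big)(f'-f).
\]
Taking $(f,f')=(u,u_d)$ and then $(u_d,u)$ gives $0\le\Psi(u)-\Psi(u_d)=O(d^{-2})$. Since $\Psi(u)=P_q(\beta)$, the expansion is proved.

\medskip\noindent\emph{The dense model.}
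This is a standard Lindeberg comparison, as in~\cite{AGK}. For self-adjoint $\sH$, the function $f(x)=\log\tr e^{\sH+x\gamma_I}$ satisfies $|f''|\le2$ and $|f'''|\le6$, by (F1) and \eqref{eq:dyson}. In particular, adding a term $\pm\theta\gamma_I$ with an independent uniform sign changes $\E\log Z$ by at most $\theta^2$.

Fix $d$ divisible by $q$. Sample a list of $nd$ independent uniform nodes and cut it into blocks of size $q$. Overwriting uniformly chosen surplus occurrences of nodes by the missing ones, in random order, produces $\G(n,d)$. The expected number of overwritten entries is at most $n\sqrt d$. So, with random signs, the values of $n^{-1}\E\log Z$ in the two models differ by $O(\sqrt d\,\theta^2)=O(d^{-1/2})$. Making the number of independent blocks Poisson with mean $nd/q$ costs a further $o(1)$.

The coefficients of the $\gamma_I$ are now independent and symmetric. Each is a sum of a Poisson number of terms $\pm\theta$, and this number has mean $r=d(q-1)!/n^{q-1}$. The variance $r\theta^2=b^2(q-1)!/n^{q-1}$ is exactly that of the dense model. For $r\le1$, the third absolute moment is at most $2r\theta^3$. Replacing the coefficients one at a time by those of the dense model therefore changes $\E\log Z$ by $O(nd\theta^3)+o(n)$. Since $\ell(n,0)/n\to P_{q,d}(\beta)$,
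\[
\limsup_{n\to\infty}\big|n^{-1}\E\log Z_{n,q}(\beta)-P_{q,d}(\beta)\big|=O(d^{-1/2}).
\]
Letting $d\to\infty$ completes the proof of Theorem~\ref{thm:large}.\qed

\section{Open problems}\label{sec:open}
We do not expect the exponent $1/6$ to be sharp, since our estimates use only $|m|\le1$ and ignore the decay of messages in imaginary time. It would be interesting to know whether \eqref{eq:bethe} remains correct at all temperatures for large fixed $d$, or whether the sparse model has a glassy phase.

The versions of~\cite{XSSS} with Gaussian couplings or Poisson degrees are not covered here. In them the message of a node depends on its random neighborhood, and \eqref{eq:cav} should be replaced by a distributional fixed point equation.

Finally, Theorem~\ref{thm:main} removes the randomness of the signs but not that of the hypergraph. Which explicit regular hypergraphs of large girth have the same free energy in the range of Proposition~\ref{prop:osc}?

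\end{document}
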